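# The Limits of Partial Inertia in the Customized Douglas–Rachford Splitting Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The partially inertial customized Douglas–Rachford method of Qu, He and Han minimizes $f(x)+g(y)$, with $f$ a convex quadratic and $g$ convex, subject to $Ax+By=b$, $x\in\mathcal X$, $y\in\mathcal Y$. It extrapolates $x$ and the multiplier, but never $y$. We ask how small the worst-case residual of the $N$th iterate can be made if $x$ and the multiplier may be replaced by arbitrary affine combinations of their past values, with relaxation factors in $[0,2]$. If the boundary of $\mathcal Y$ contains a segment parallel to $\ker B$, the best order is $N^{-1/2}$, as it is without inertia. If $B$ is injective, or if $\mathcal Y$ is a polyhedron with no such segment, it is $N^{-1}$. For every closed convex $\mathcal Y$, we also determine the best order in the worst case over $B$. For an $\ell_p$ ball with $1<p<\infty$ in dimension at least two, this order is $N^{-\min\{1,(p+1)/(2p-2)\}}$. One anchoring scheme attains all these orders. As a by-product, we find the worst-case order of the classical Douglas–Rachford method for convex minimization over any given closed convex set.

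**Keywords** Douglas–Rachford splitting method · Partial inertia · Lower bound · Last-iterate rate · Anchoring

## 1 Introduction

The subject of this paper is the separable problem

$$\min_{x,y}\ \{f(x)+g(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}.\tag{1.1}$$

Here $f(x)=\frac12\|Kx-d\|^2$, the function $g:\mathbb R^{n_2}\to\mathbb R$ is convex, and $\mathcal X\subset\mathbb R^{n_1}$ and $\mathcal Y\subset\mathbb R^{n_2}$ are nonempty, closed and convex. We assume that a KKT point exists. Constrained Lasso, total-variation image restoration and nuclear-norm least squares all have this form, with $B=-I$ [17].

The customized Douglas–Rachford splitting method (CDRSM) of Han et al. [7] treats $f$, $g$, $\mathcal X$ and $\mathcal Y$ in separate steps. Qu, He and Han [17] proposed to speed it up by the extrapolation

$$(\tilde x^k,\tilde\lambda^k)=(x^k,\lambda^k)+\tau(x^k-x^{k-1},\lambda^k-\lambda^{k-1}),\tag{1.2}$$

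where $\lambda$ is the multiplier. They leave $y$ alone on the grounds that the quadratic term dominates in applications, and they name the convergence rate as a topic for future work. This raises a question about the design itself: how much can be gained by any extrapolation that leaves $y$ alone?

The two extremes are understood. Without extrapolation, the residual norm of Douglas–Rachford type methods is $O(N^{-1/2})$ for suitable relaxation factors [5, 9, 13], and the exponent is sharp [5]. Halpern anchoring [6] of all variables gives $O(N^{-1})$ [14, 18], which is optimal [15]. Faster rates without full anchoring are known under additional structure. Examples are the proximal point method for a single convex function [4], error bounds [11], strong convexity on a subspace [19], and bilinear games in which one player is regularized [1]. Poon and Liang [16] explain why ordinary inertia can fail when the iterates spiral.

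We impose no further condition on $f$ or $g$. We allow $\tilde x^k$ and $\tilde\lambda^k$ to be arbitrary affine combinations of past values, and the relaxation factors to vary in $[0,2]$. The best worst-case order of the last residual, from a start at unit distance, then depends on $(B,\mathcal Y)$ as follows.

- *A boundary segment parallel to $\ker B$.* The order is $N^{-1/2}$, even for rules that know all the data. This covers full-dimensional boxes and orthants whenever $\dim\ker B\ge2$.
- *Injective $B$, or a polyhedron without such a segment.* The order is $N^{-1}$, the same as with anchoring of all variables.
- *Arbitrary $\mathcal Y$, worst case over $B$.* The order is $N^{-1}+\Omega_0(N)N^{-1/2}$, where $\Omega_0$ is a flatness modulus of $\mathcal Y$. Every exponent between $1/2$ and $1$ occurs.

By comparison, (1.2) with constant parameters does not improve on $N^{-1/2}$ for any $(B,\mathcal Y)$.

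The upper bounds do not follow from monotonicity alone (Remark 2). Convexity forces a slow oscillation to move both primal and dual variables, so damping either kind suffices. The principle that damping some variables can control the others is familiar from hypocoercivity [20]. Curvature of the feasible set is known to help Frank–Wolfe methods [12].

Section 2 defines the class of methods and the modulus. Section 3 presents and analyzes the scheme that attains the upper bounds. Section 4 constructs the matching examples and states the main result, Theorem 2. Section 5 concludes.

## 2 Preliminaries

We write $P_{\mathcal Y}$ for the projection onto $\mathcal Y$ and $\mathcal N_{\mathcal Y}$ for its normal cone. Multiplying $f,g,A,B,b$ by the penalty parameter of [17] reduces that parameter to $1$. Put $C=(A\ \ B)$. The step-size condition of [17] then implies $\|C\|<2$. We fix $\sigma\in[0,2)$, assume $\|C\|\le\sigma$, and set $a=1-\sigma/2$.

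Let $\Theta(x,y)=f(x)+g(y)$. To a point $z=(z_1,z_2,\lambda)$ we associate

$$\begin{aligned}
&v=(x,y)=\operatorname{prox}_\Theta(z_1,z_2),\qquad u=(z_1,z_2)-v\in\partial\Theta(v),\qquad \bar\lambda=\lambda-(Cv-b),\\
&\bar v=(\bar x,\bar y)=P_{\mathcal X\times\mathcal Y}(v-u+C^\top\bar\lambda),\qquad e=v-\bar v,\\
&\xi=e-u+C^\top\bar\lambda\in\mathcal N_{\mathcal X\times\mathcal Y}(\bar v),\qquad D(z)=(e,\ C\bar v-b).
\end{aligned}\tag{2.1}$$

Subscripts $x,y,\lambda$ denote blocks. The map $D$ is the residual $\mathscr D$ of [17]. Its zero set $Z^*$ corresponds to the KKT points of (1.1). With

$$L=\begin{pmatrix}I&0\\C&I\end{pmatrix},\qquad \pi=(\bar v,0),\qquad \pi'=(u,\bar\lambda),$$

we have

$$z=\pi+\pi'+LD(z),\qquad \langle q,Lq\rangle\ge a\|q\|^2\quad\text{for all }q.\tag{2.2}$$

The step length of [17] is $\alpha(z)=\langle D(z),LD(z)\rangle/\|D(z)\|^2\ge a$, which we set to $1$ on $Z^*$. Note that $\alpha(z)=1$ whenever $D_\lambda(z)=0$.

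**Definition 1** A *partially inertial rule* starts from a given $z^1$ and generates

$$z^{k+1}=\tilde z^k-\gamma_k\alpha(\tilde z^k)D(\tilde z^k),\qquad \tilde z^k=(\tilde z_1^k,z_2^k,\tilde\lambda^k),$$

where $\gamma_k\in[0,2]$, $\tilde z_1^k\in\operatorname{aff}\{z_1^1,\dots,z_1^k\}$ and $\tilde\lambda^k\in\operatorname{aff}\{\lambda^1,\dots,\lambda^k\}$. These choices may depend on the history, the horizon and all problem data. For $\|B\|\le\sigma$, let

$$\mathcal R_N(B,\mathcal Y)=\inf_{\text{rules}}\ \sup\ \|D(\tilde z^N)\|.$$

The supremum runs over all $n_1,f,g,A,b,\mathcal X$ with $\|C\|\le\sigma$ and all $z^1$, feasible or not, with $\operatorname{dist}(z^1,Z^*)\le1$.

Since $z_1=x+\nabla f(x)$ is an affine bijection, affine combinations of the $z_1^j$ correspond to those of the $x^j$. Hence [17, Algorithm 1], in its compact form (3.22), is such a rule.

For two points $z,z'$, define the nonnegative quantities

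$$\mathcal B(z,z')=\Theta(v')-\Theta(v)-\langle u,v'-v\rangle+\langle\xi,\bar v-\bar v'\rangle,\qquad m(z,z')=\mathcal B(z,z')+\mathcal B(z',z).$$

Given points $z^1,\dots,z^l$ and weights $U\in\mathbb R^l$, we write $U\phi=\sum_iU_i\phi(z^i)$.

**Lemma 1** *If the weights $U$ and $V$ each sum to zero, then*

$$\langle UD,V\pi\rangle+\langle U\pi',VD\rangle=\langle Uu,Vv\rangle+\langle U\xi,V\bar v\rangle=-\sum_{i,j}U_iV_j\mathcal B(z^i,z^j).\tag{2.3}$$

*In particular, if $\Delta$ denotes the difference between the values at $z$ and $z'$, then*

$$\langle\Delta D,\Delta z\rangle-\langle\Delta D,L\Delta D\rangle=\langle\Delta u,\Delta v\rangle+\langle\Delta\xi,\Delta\bar v\rangle=m(z,z'),\tag{2.4}$$

$$\|\Delta z-a\Delta D\|^2+a^2\|\Delta D\|^2+2a\,m(z,z')\le\|\Delta z\|^2.\tag{2.5}$$

*Proof* Substituting the definition of $\xi$ turns the middle of (2.3) into $\langle Uu,Ve\rangle+\langle Ue,V\bar v\rangle+\langle U\bar\lambda,VD_\lambda\rangle$, which is the left side. In the double sum, all terms depending on only one index vanish, which gives the second equality. Taking $U=V=(1,-1)$ and using (2.2) gives (2.4) and (2.5). □

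Thus $I-aD$ is nonexpansive and $D$ is $(1/a)$-Lipschitz.

The next lemma is a standard Littlewood–Paley estimate. For a vector sequence $q$ on $\mathbb Z$, let $\|q\|_2^2=\sum_k\|q_k\|^2$ and

$$(\Delta_hq)_k=q_{k+h}-q_k,\qquad (E_hq)_k=\frac1h\sum_{i=0}^{h-1}q_{k+i},\qquad W_h=\Delta_hE_h.$$

**Lemma 2** *Let $H$ be a power of two, and let $h$ range over $1,2,4,\dots,H$. There is an absolute constant $c>0$ such that, for finitely supported $q$,*

$$\sum_h\|W_hq\|_2^2\le4\|q\|_2^2,\qquad c\|q\|_2^2\le\|E_Hq\|_2^2+\sum_h\|W_h^2q\|_2^2.$$

*Proof* The parallelogram law gives $\|W_hq\|_2^2=4(\|E_hq\|_2^2-\|E_{2h}q\|_2^2)$, which telescopes.

At a frequency $\omega\in[-\pi,\pi]$, the Fourier multiplier of $E_h$ has modulus at least $2/\pi$ if $h|\omega|\le\pi$. That of $\Delta_h$ has modulus at least $\sqrt2$ if $\pi/2\le h|\omega|\le\pi$. Either $H|\omega|\le\pi$, or the latter condition holds for some $h$. Parseval's identity gives the second inequality. □

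**Definition 2** For $\kappa\ge0$ and $N>0$, let $\Omega_\kappa(N)$ be the infimum of all $\Omega>0$ with the following property. For each $y\in\mathcal Y$ and each unit vector $\nu\in\mathcal N_{\mathcal Y}(y)$, there is a subspace $F$ on which $\|q\|\le\kappa\|Bq\|$ and for which

$$\operatorname{dist}(y'-y,F)^2\le\Omega^2+\Omega N\langle\nu,y-y'\rangle\qquad(y'\in\mathcal Y,\ \|y'-y\|\le1).\tag{2.6}$$

We put $\varepsilon_\kappa(N)=N^{-1}+\Omega_\kappa(N)N^{-1/2}$.

For $\kappa=0$ only $F=\{0\}$ is allowed, so $\Omega_0$ depends on $\mathcal Y$ alone. The definition gives $\Omega_\kappa\le1$ and $\Omega_\kappa(N)\le\Omega_\kappa(N/2)\le2\Omega_\kappa(N)$. Hence $\varepsilon_\kappa$ is nonincreasing and

$$\varepsilon_\kappa(N/2)\le4\varepsilon_\kappa(N).\tag{2.7}$$

A *hidden segment* is a nondegenerate segment in the boundary of $\mathcal Y$ whose direction lies in $\ker B$. The boundary is taken in $\mathbb R^{n_2}$.

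**Lemma 3**

(i) *If $B$ is injective, then $\Omega_\kappa=0$ for $\kappa=1/\sigma_{\min}(B)$. If $\mathcal Y=\mathbb R^{n_2}$, then $\Omega_0=0$.*

(ii) *If $\mathcal Y$ is a polyhedron with no hidden segment, then $\Omega_\kappa(N)=O(1/N)$ for some $\kappa$.*

(iii) *If $\mathcal Y$ is the unit $\ell_p$ ball and $n_2\ge2$, then $\Omega_0(N)=O(1/N)$ for $1<p\le2$, and $\Omega_0(N)\asymp N^{-1/(p-1)}$ for $2\le p<\infty$.*

*Proof* (i) In the first case take $F=\mathbb R^{n_2}$. In the second there are no unit normals.

(ii) Describe $\mathcal Y$ by $M$ inequalities with unit normals $\nu_l$. A unit normal $\nu$ at $y$ is a nonnegative combination of the active $\nu_l$, and some coefficient is at least $1/M$. Let $\mathcal Y_l$ be the face on which that inequality is active, and let $F$ be its direction space. Since there is no hidden segment, $B$ is injective on $F$.

By Hoffman's bound [10], the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Therefore

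$$\operatorname{dist}(y'-y,F)\le\operatorname{dist}(y',\mathcal Y_l)\le c_l\langle\nu_l,y-y'\rangle\le c_lM\langle\nu,y-y'\rangle.$$

The left side is at most $1$ and there are finitely many faces, so (2.6) holds with $\Omega=O(1/N)$.

(iii) The modulus of convexity of $\ell_p$ has power type $p'=\max\{p,2\}$ [8]. Thus $\langle\nu,y-y'\rangle\ge c\|y-y'\|^{p'}$, with $c$ depending on $p$ and $n_2$. It follows that (2.6) holds once $cN\Omega^{p'-1}\ge1$.

For the converse, take $y=\nu=(1,0,\dots,0)$ and $y'=((1-t^p)^{1/p},t,0,\dots,0)$ with $t=\frac12N^{-1/(p-1)}$ and $N\ge1$. Then (2.6) forces $t^2\le\Omega^2+\Omega t$, so $\Omega\ge t/2$. □

## 3 The Algorithm and Its Convergence Analysis

We first state a partially inertial rule and then show that its residual is $O(\varepsilon_\kappa(N))$.

### 3.1 Algorithm

Let $\Pi(z_1,z_2,\lambda)=(z_1,0,\lambda)$. The rule works in stages of doubling length. It pulls $(x,\lambda)$ towards their mean over the preceding stage. This combines anchoring [6] with the idea of restarting from an average [2], except that only the anchor is reset.

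**Algorithm 1** A partially anchored CDRSM for (1.1).

1. Choose $z^1$ and an integer $\Lambda\ge1$. Set $c_1=\Pi z^1$.
2. For $j=1,2,\dots$, perform the next $n=2^j\Lambda$ iterations with $\mu=\Lambda/n$:
$$\tilde z^k=z^k-\mu(\Pi z^k-c_j),\qquad z^{k+1}=\tilde z^k-aD(\tilde z^k).$$
Then let $c_{j+1}$ be the mean of $\Pi z^k$ over these $n$ indices $k$.

This fits Definition 1 with $\gamma_k=a/\alpha(\tilde z^k)\in(0,1]$.

### 3.2 Convergence Analysis

Fix $\kappa\ge0$ and assume $\operatorname{dist}(z^1,Z^*)\le1$. In this subsection, $\lesssim$ hides constants depending only on $\sigma$ and $\kappa$. Constants written $C_\Lambda$ may also depend on $\Lambda$.

**Lemma 4** *For $z^*\in Z^*$, let $\Phi_j=\|z-z^*\|^2+\Lambda\|c_j-\Pi z^*\|^2$, where $z$ is the first point of stage $j$. Then*

$$\Phi_{j+1}\le\Phi_j-\frac{\Lambda}{2n}\sum_{k\in\text{stage }j}\|\Pi z^k-c_j\|^2,$$

*and all $z^k$ and $\tilde z^k$ of stage $j$ lie within $\sqrt{\Phi_j}$ of $z^*$.*

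*Proof* By (2.5),

$$\begin{aligned}\|z^{k+1}-z^*\|^2\le\|\tilde z^k-z^*\|^2={}&\|z^k-z^*\|^2+\mu\|c_j-\Pi z^*\|^2\\&-\mu\|\Pi(z^k-z^*)\|^2-\mu(1-\mu)\|\Pi z^k-c_j\|^2.\end{aligned}\tag{3.1}$$

Sum over the stage, use $\mu\le1/2$, and apply Jensen's inequality to $c_{j+1}$. Partial sums give the last assertion. □

For the zero nearest to $z^1$ we have $\Phi_1\le1+\Lambda$. The next lemma is where convexity and the geometry of $\mathcal Y$ enter.

**Lemma 5** *Let $z^1,\dots,z^l$ be any points whose vectors $\bar y^i$ have mutual distances at most $T$, where $T\ge1$. Let $U,V$ be zero-sum weights with $|U_i|,|V_i|\le32/l$. For $n>0$ put*

$$[\phi]=\|U\phi\|+\|V\phi\|,\qquad \bar m=l^{-2}\sum_{i,j}m(z^i,z^j),\qquad \Omega=T\Omega_\kappa(n).$$

*Then*

$$|\langle UD,Vz\rangle|\lesssim\bar m+[D]\left([D]+[\Pi z]+\Omega+(\Omega n\bar m)^{1/3}\right).\tag{3.2}$$

*Proof* By (2.2),

$$\langle UD,Vz\rangle=\langle UD,V\pi\rangle+\langle UD,V\pi'\rangle+\langle UD,L\,VD\rangle.$$

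By (2.3), the first term equals $-\langle VD,U\pi'\rangle+O(\bar m)$. With $U$ and $V$ exchanged, (2.3) shows that the second equals $-\langle VD,U\pi\rangle+O(\bar m)$. Making one substitution or the other gives

$$|\langle UD,Vz\rangle|\lesssim\bar m+[D]^2+[D]\min\{[\pi],[\pi']\}.\tag{3.3}$$

Put $G=[D]+[\Pi z]$. Both $x$ and $u_x$ are nonexpansive affine functions of $z_1$. Moreover,

$$\bar x=x-e_x,\quad \bar\lambda=\lambda-D_\lambda-Ce,\quad B\bar y=D_\lambda+b-A\bar x,\quad u_y=e_y-\xi_y+B^\top\bar\lambda.$$

Consequently,

$$[B\bar y]\lesssim G,\qquad[\pi]\lesssim G+[\bar y],\qquad[\pi']\lesssim G+\bar\xi,\qquad\text{where }\ \bar\xi=\frac1l\sum_i\|\xi_y^i\|.\tag{3.4}$$

If $\bar\xi=0$, we are done. Otherwise some $i$ has $\xi_y^i\ne0$ and $l^{-1}\sum_jm(z^i,z^j)\le\|\xi_y^i\|\bar m/\bar\xi$. Let $\nu=\xi_y^i/\|\xi_y^i\|$. Since $\langle\xi_y^i,\bar y^i-\bar y^j\rangle\le m(z^i,z^j)$, the mean over $j$ of $\langle\nu,\bar y^i-\bar y^j\rangle$ is at most $\bar m/\bar\xi$.

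Let $\Omega'>\Omega$, and take the subspace $F$ of Definition 2 for $(\bar y^i,\nu)$ and $\Omega'/T$. Applying (2.6) to $y'=\bar y^i+(\bar y^j-\bar y^i)/T$ gives

$$\operatorname{dist}(\bar y^j-\bar y^i,F)^2\le\Omega'^2+\Omega'n\langle\nu,\bar y^i-\bar y^j\rangle.$$

Every vector $q$ satisfies $\|q\|\le\kappa\|Bq\|+(1+2\kappa)\operatorname{dist}(q,F)$. Apply this to $U\bar y$ and $V\bar y$, and let $\Omega'\downarrow\Omega$. We obtain

$$[\bar y]\lesssim G+\Omega+(\Omega n\bar m/\bar\xi)^{1/2}.$$

Finally, $\min\{\bar\xi,(\Omega n\bar m/\bar\xi)^{1/2}\}\le(\Omega n\bar m)^{1/3}$. Together with (3.3) and (3.4), this proves (3.2). □

We now apply Lemma 5 at every time scale of a stage.

**Lemma 6** *There is $\Lambda_0=\Lambda_0(\sigma,\kappa)$ with the following property. If $\Lambda\ge\Lambda_0$ and a stage of length $n$ leads from $z$ to $z^+$, then $\|D(\tilde z^k)\|\le\|D(z)\|+C_\Lambda/n$ throughout the stage, and*

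$$\|D(z^+)\|\le\tfrac18\|D(z)\|+C_\Lambda\varepsilon_\kappa(n).$$

*Proof* Renumber the points of the stage as $z^0=z,\dots,z^n=z^+$. Let $c$ be its anchor, and put $w^k=z^k-\mu(\Pi z^k-c)$ for $0\le k\le n$. For $0\le k<n$, set

$$s_k=w^{k+1}-w^k,\qquad D_k=D(w^k),\qquad r_k=s_k+aD_k=w^{k+1}-z^{k+1}.$$

Extend these three sequences by zero to $\mathbb Z$. Lemma 4 gives $\|w^k-z^k\|\le C_\Lambda/n$. The map $w^k\mapsto w^{k+1}$ is nonexpansive, so $\|s_k\|$ is nonincreasing for $k\ge0$. Hence

$$\max\{\|s_k\|,a\|D_k\|\}\le\rho:=\|s_0\|+\max_i\|r_i\|\le a\|D(z)\|+C_\Lambda/n.\tag{3.5}$$

This proves the first assertion.

*Step 1: dissipation.* We have $\|q'\|^2+\mu\|\Pi q'\|^2\le\|q\|^2$ for $q'=(I-\mu\Pi)q$. Combine this with (2.5) for the pair $w^k,w^{k+h}$ and sum over $k$. For every lag $1\le h<n$,

$$\sum_{k=0}^{n-h-1}\Big(\mu\|\Pi(w^{k+h+1}-w^{k+1})\|^2+a^2\|D_{k+h}-D_k\|^2+2a\,m(w^k,w^{k+h})\Big)\le h^2\rho^2.\tag{3.6}$$

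The case $h=1$ yields $\|\Pi s\|_2^2\le2n\rho^2/\Lambda$.

*Step 2: decomposition into scales.* Let $\eta=\Lambda^{-1/4}$ and $h_0=\eta\sqrt n\ge1/\eta$. Let $H$ be the largest power of two not exceeding $\eta n$. For $h=1,2,4,\dots,H$, put

$$U_h=\Delta_h^2E_h^2=W_h^2,\qquad V_h=\Delta_h^3E_h.$$

At index $k$, these filters have zero-sum weights of size at most $8/h$, supported in the window $[k,k+4h)$. Call $(h,k)$ *interior* if this window lies in $[0,n)$, and let $\sum'$ denote a sum over interior pairs. Since $\Delta_hw=hE_hs$, at interior pairs

$$V_hw=hU_hs,\qquad U_hw=hE_h^2W_hs.\tag{3.7}$$

For each $h$, fewer than $8h$ other indices have $(U_hs)_k\neq0$, and there $\|(U_hs)_k\|\le4\rho$. Also, $\|(E_Hs)_k\|=\|w^{k+H}-w^k\|/H\le C_\Lambda/n$ for $0\le k\le n-H$. There are fewer than $2H$ other nonzero terms of $E_Hs$, each of norm at most $\rho$. Lemma 2 therefore gives

$$\|s\|_2^2\lesssim\eta n\rho^2+C_\Lambda/n+{\sum}'\|(U_hs)_k\|^2.\tag{3.8}$$

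It also gives $\sum_h\|U_hr\|_2^2\le C_\Lambda/n$.

*Step 3: scales $h\le h_0$.* By (3.6), the sum of $\|(U_hD)_k\|^2$ over interior $k$ is $\lesssim h^2\rho^2$. As $s=r-aD$, these scales contribute $\lesssim\eta^2n\rho^2+C_\Lambda/n$ to (3.8).

*Step 4: scales $h>h_0$.* All sums in this step are restricted to these scales. By (3.7) and $s=r-aD$, at interior pairs

$$\|U_hs\|^2\le\|U_hr\|^2+\frac{2a}{h}|\langle U_hD,V_hw\rangle|.$$

Apply Lemma 5 to the points $w^i$ of each window. Since $\bar y$ is Lipschitz in $z$, Lemma 4 allows $T=C_\Lambda$. Lemma 2, (3.7) and Step 1 give

$${\sum}'[D]^2\lesssim n\rho^2,\qquad {\sum}'\frac{[D]^2+[\Pi w]^2}{h^2}\lesssim\frac{n\rho^2}{h_0^2}+\|\Pi s\|_2^2\lesssim\eta^2n\rho^2.$$

For fixed $h$, each pair of indices lies in at most $4h$ windows. Summing (3.6) over lags below $4h$ thus shows that $\sum_k\bar m\lesssim h^2\rho^2$. Put $\Xi=\Omega/h_0\le C_\Lambda\varepsilon_\kappa(n)$. Hölder's inequality and summation of geometric series give

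$${\sum}'\frac{\bar m}{h}\lesssim\eta n\rho^2,\qquad {\sum}'\frac{\Omega^2+(\Omega n\bar m)^{2/3}}{h^2}\lesssim n\big(\Xi^2+\Xi^{2/3}\rho^{4/3}\big).$$

By (3.2) and the Cauchy–Schwarz inequality, these scales contribute

$$\lesssim\eta n\rho^2+n\rho\big(\Xi+\Xi^{1/3}\rho^{2/3}\big)+C_\Lambda/n.$$

*Step 5: conclusion.* Insert Steps 3 and 4 into (3.8) and apply Young's inequality. This gives

$$\|s_{n-1}\|^2\le\|s\|_2^2/n\le C_0\eta\rho^2+C_\Lambda\varepsilon_\kappa(n)^2,$$

where $C_0$ depends only on $\sigma$ and $\kappa$. Choose $\Lambda_0$ so that $C_0\Lambda_0^{-1/4}\le1/64$. Nonexpansiveness of $I-aD$ gives $a\|D(z^+)\|\le a\|D_{n-1}\|\le\|s_{n-1}\|+C_\Lambda/n$. The claim now follows from (3.5). □

**Theorem 1** *Let $\Lambda\ge\Lambda_0(\sigma,\kappa)$ and $\operatorname{dist}(z^1,Z^*)\le1$. Then the iterates of Algorithm 1 converge to a point of $Z^*$, and*

$$\|D(\tilde z^N)\|\le C_\Lambda\left(\frac1N+\frac{\Omega_\kappa(N)}{\sqrt N}\right)\qquad\text{for all }N\ge1,$$

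*where $C_\Lambda$ depends only on $\sigma$, $\kappa$ and $\Lambda$.*

*Proof* Let $Q_j$ be the residual norm at the start of stage $j$, divided by $\varepsilon_\kappa(2^j\Lambda)$. Then $Q_1\le2\Lambda/a$. Lemma 6 and (2.7) give $Q_{j+1}\le Q_j/2+C_\Lambda$, so $Q_j\le C_\Lambda$. If $N$ lies in a stage of length $n$, then $N<2n$. The first assertion of Lemma 6 and (2.7) give the rate.

By Lemma 4, the mean of $\|\Pi z^k-c_j\|^2$ over stage $j$ tends to zero. Hence $c_{j+1}-c_j\to0$, and there are indices $k_j$ in stage $j$ with $\Pi z^{k_j}-c_j\to0$. Along a subsequence, $z^{k_j}$ converges to some $z^*$, which lies in $Z^*$ by the rate just proved. For this $z^*$, summing (3.1) from $k_j$ to the end of the stage shows that $\Phi_{j+1}\to0$ along the subsequence. Lemma 4 then gives $z^k\to z^*$. □

## 4 Lower Bounds

We give three families of examples. Each instance in Propositions 1–3 works against all partially inertial rules at once. In every example $A=0$ and $D_\lambda=0$ along the run, so $\lambda^k$ is constant and $\alpha=1$.

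### 4.1 The Quadratic Block

Take $g=0$, $z_2^1\in\mathcal Y$, $b=Bz_2^1$ and $\lambda^1=0$, so that the $y$-block is at rest. Let $R_1,R_2$ be symmetric orthogonal matrices and let $0<\varrho<1$. The matrix $(I+\varrho R_1)/2$ has spectrum in $(0,1)$, so it is the proximal map of some $f=\frac12\|K\cdot\|^2$. If $\mathcal X$ is the fixed subspace of $R_2$, then

$$D_x(z)=\tfrac12(I-\varrho R_2R_1)z_1.\tag{4.1}$$

The first bound adapts the shift construction used in [15].

**Proposition 1** *For all $(B,\mathcal Y)$ and $N\ge2$, we have $\mathcal R_N(B,\mathcal Y)\ge1/(8N)$.*

*Proof* Let $\mathbf e_0,\dots,\mathbf e_{N-1}$ be the standard basis of $\mathbb R^N$, indexed modulo $N$. Put $R_1\mathbf e_i=\mathbf e_{-i}$ and $R_2\mathbf e_i=\mathbf e_{1-i}$, so that $R_2R_1\mathbf e_i=\mathbf e_{i+1}$. Take $\varrho=2^{-1/N}$ and $z_1^1=N^{-1/2}\sum_i\varrho^i\mathbf e_i$. Then $\|z_1^1\|\le1$ and $D_x(z^1)=\mathbf e_0/(4\sqrt N)$.

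By induction, $\tilde z_1^k-z_1^1\in\operatorname{span}\{\mathbf e_0,\dots,\mathbf e_{k-2}\}$ for $k\le N$. The vector $q=\sum_i\varrho^{-i}\mathbf e_i$ is orthogonal to $\mathbf e_i-\varrho\mathbf e_{i+1}$ for $i\le N-2$. Therefore $\langle q,D_x(\tilde z^N)\rangle=1/(4\sqrt N)$, while $\|q\|\le2\sqrt N$. □

**Remark 1** For rule (1.2) with constant $\tau\in[0,1)$ and $\gamma\in(0,2]$, the same setting gives a larger bound. On $\mathbb R^2=\mathbb C$, take $R_2R_1=\exp(2i\theta)$ and $\varrho=1-\theta^3$. Then (4.1) is multiplication by $\chi=-i\theta+\theta^2+O(\theta^3)$. The characteristic equation $t^2=(1-\gamma\chi)((1+\tau)t-\tau)$ has roots $t_-=\tau+O(\theta)$ and $t_+=1+O(\theta)$, with

$$|t_+|^2=1+\frac{2\gamma}{1-\tau}\Big(\frac{\gamma}{\bar\gamma}-1\Big)\theta^2+O(\theta^3),\qquad\bar\gamma=\frac{2(1-\tau)^2}{1-\tau+2\tau^2}.$$

From $z_1^0=z_1^1$ we get $z_1^k=\big((1+O(\theta))t_+^k+O(\theta)t_-^k\big)z_1^1$. Taking $\theta=N^{-1/2}$ shows that the worst-case residual is at least $cN^{-1/2}$ for large $N$, whatever $(B,\mathcal Y)$ is.

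If $\gamma>\bar\gamma$, the iterates diverge for small fixed $\theta$ and any $z_1^1\ne0$. The interval for $\gamma$ printed in [17, Algorithm 1] begins at $(2\tau^2+2)/(2\tau^2+\tau+1)$, which exceeds $\bar\gamma$ for $\tau>0$. That interval therefore needs correction, and we do not use [17, Theorem 1].

### 4.2 A Hidden Segment

Douglas–Rachford iterates spiral slowly for two nearly parallel lines [3]. Here we need a spiral that leaves the multiplier exactly at rest, although $B$ need not annihilate the plane of rotation.

**Proposition 2** *If there is a hidden segment, then $\mathcal R_N(B,\mathcal Y)\ge cN^{-1/2}$ for all large $N$, where $c=c(B,\mathcal Y)>0$.*

*Proof* Let $y^*$ be the midpoint of the segment and $p\in\ker B$ its unit direction. Choose a unit vector $\nu\in\mathcal N_{\mathcal Y}(y^*)$. Then $\nu\perp p$, and $\nu$ is normal to $\mathcal Y$ along the whole segment. Take $f=0$, $\mathcal X=\mathbb R$, $b=By^*$ and $\lambda^1=0$.

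Let $\theta=N^{-1/2}$ and $\chi=2\theta^2+i\theta$. Define the complex vector

$$q=\varsigma(1-2\chi)\big((1-2\chi)I+\chi B^\top B\big)^{-1}\nu,$$

where $\varsigma\in\mathbb C$ is chosen so that $\|q\|=1$ and $q^\top q$ is real and nonpositive. Transposes are taken without conjugation. We have $p^\top q=0$. Since $q/\varsigma=\nu+O(\theta)$ has imaginary part $O(\theta)$, we also have $|\varsigma|=1+O(\theta)$ and $q^\top q=-1+O(\theta^2)$. Put

$$\hat y=(1-\chi)p+\chi q,\qquad\hat u=\chi p+(1-\chi)q,\qquad y_t=\operatorname{Re}(t\hat y),\quad u_t=\operatorname{Re}(t\hat u)\quad(t\in\mathbb C).$$

The Hermitian product of $\hat u$ and $\hat y$ is the real number $J=2(\operatorname{Re}\chi-|\chi|^2)=2\theta^2+O(\theta^4)$. Their bilinear product is $J'=\chi(1-\chi)(1+q^\top q)=O(\theta^3)$. For small $\theta$, the real bilinear form

$$\langle u_t,y_{t'}\rangle=\tfrac12J\operatorname{Re}(t\overline{t'})+\tfrac12\operatorname{Re}(J'tt')$$

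is therefore symmetric and positive semidefinite.

For a small $\delta>0$ independent of $N$, define the finite convex function

$$g(y)=-\langle\nu,y\rangle+\max_{|t|\le\delta}\Big\{\langle u_t,y-y^*\rangle-\tfrac12\langle u_t,y_t\rangle\Big\}.$$

At $y=y^*+y_t$ with $|t|\le\delta$, the maximum is attained at $t$. Hence $u_t-\nu\in\partial g(y^*+y_t)$.

Now evaluate (2.1) at $\lambda=0$ and $z_2=y^*-\nu+\operatorname{Re}(t(p+q))$. We find $y=y^*+y_t$, $u_y=u_t-\nu$ and $\bar\lambda=-By_t$. The definition of $q$ gives

$$y-u_y+B^\top\bar\lambda=y^*+\nu+\operatorname{Re}\big(t(1-2\chi)(p-\varsigma\nu)\big).$$

For small $\delta$, this is a point of the segment plus a nonnegative multiple of $\nu$. Thus $\bar y=y^*+\operatorname{Re}(t(1-2\chi))p$, and

$$D_x=0,\qquad D_y=\operatorname{Re}\big(t\chi(p+q)\big),\qquad D_\lambda=0.$$

In particular, $t=0$ gives a point of $Z^*$.

Start from $t_1=\delta$. The histories of $z_1$ and $\lambda$ are constant, so no rule can move them, and $t_{k+1}=(1-\gamma_k\chi)t_k$. For $\gamma_k\in[0,2]$ we have $1-8\theta^2\le|1-\gamma_k\chi|^2\le1$. Moreover, $\|\operatorname{Re}(t(p+q))\|=(1+O(\theta^2))|t|$. The initial distance is therefore at most $1$, and

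$$\|D(\tilde z^N)\|\ge\tfrac12\delta\theta(1-8/N)^{N/2}\ge cN^{-1/2}.\qquad\square$$

### 4.3 A Curved Boundary

We first extract a nearly flat piece of the boundary from the modulus.

**Lemma 7** *If $\Omega_0(N)>4/N$, there are $y^*\in\mathcal Y$, unit vectors $\nu\in\mathcal N_{\mathcal Y}(y^*)$ and $p\perp\nu$, and a number $\delta\in[\Omega_0(N)/16400,\,1]$ such that*

$$\operatorname{dist}(y^*+sp,\mathcal Y)\le\frac{\delta}{256N}\qquad(|s|\le\delta).$$

*Proof* Let $\Omega=\Omega_0(N)/2$. Then (2.6) with $F=\{0\}$ fails for some $y,y'$ and some unit normal $\nu_0$. Put $t=\|y'-y\|\le1$ and $\epsilon=\langle\nu_0,y-y'\rangle$. We have

$$t>\Omega,\qquad\epsilon<t^2/(\Omega N)<t/2.$$

If $\mathcal Y$ has empty interior, take the midpoint and direction of $[y,y']$, a unit normal to the affine hull of $\mathcal Y$, and $\delta=t/2$.

Otherwise consider the concave function $\psi(s)=\max\{r\mid y+s(y'-y)+r\nu_0\in\mathcal Y\}$. On $[0,1]$ it satisfies $0\le\psi(s)\le s\epsilon$. Its right derivative $\psi'$ therefore lies in $[-\epsilon,\epsilon]$ on $[0,1/2]$. Divide $[0,1/2]$ into $M=\lceil1024t/\Omega\rceil$ equal intervals. On one of them, $\psi'$ decreases by at most $2\epsilon/M$.

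Let $s_0$ be the midpoint of that interval, and let $y^*=y+s_0(y'-y)+\psi(s_0)\nu_0$. Consider the line through $y^*$ with direction $y'-y+\psi'(s_0)\nu_0$, a vector of norm at least $t/2$. By concavity, the line misses the interior of $\mathcal Y$, so it lies in a supporting hyperplane. This defines $p$ and $\nu$.

The points of the line within $\delta=t/(8M)$ of $y^*$ lie over the chosen interval. Their distance from $\mathcal Y$ is at most $\epsilon/(2M^2)\le\delta/(256N)$. Finally, $M\le1025t/\Omega$ gives the lower bound on $\delta$. □

**Proposition 3** *There is an absolute constant $c>0$ such that $\mathcal R_N(0,\mathcal Y)\ge c\,\Omega_0(N)N^{-1/2}$ whenever $N\ge100$ and $\Omega_0(N)>4/N$.*

*Proof* Apply Lemma 7 and translate so that $y^*=0$. Take $f=0$, $\mathcal X=\mathbb R$ and $b=0$. Only $z_2$ moves, and we write $z$ for it. Let $h=\lceil10\sqrt N\rceil\le N$ and $\theta=\pi/h$, and set

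$$g(y)=\operatorname{dist}(y,\ell)-\delta\langle\nu,y\rangle,\qquad \ell=\mathbb R(p\cos\theta+\nu\sin\theta).$$

Then $z^*=-\delta\nu$ is a zero of $D$, and $\operatorname{prox}_g(z)=P_\ell(z-z^*)$ for $\|z-z^*\|\le1$. Start at $z^1=z^*+\delta p$. Follow the given rule up to $z^N$, and continue for $h$ more steps with $\gamma_k=1$.

Let $\hat z^k$ be the sequence with the same start and the same $\gamma_k$, but with $\mathcal Y$ replaced by the line $\mathbb Rp$. The point $z^*$ is a zero for this problem too. By (2.4), both sequences stay within $\delta$ of $z^*$. Nonexpansiveness of the reflected proximal map, of the projection and of its complement then gives $\|\bar y\|\le\delta$ and $\|\xi-\delta\nu\|\le\delta$ along both.

The sequence $\hat z^k$ stays in $\operatorname{span}\{p,\nu\}$. Its pair $(\bar y,\xi)$ thus has the form $(sp,t\nu)$ with $|s|\le\delta$ and $t\ge0$. For the corresponding pair $(\bar y,\xi)$ of the true sequence,

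$$\langle\bar y-sp,\xi-t\nu\rangle\ge\langle\bar y-sp,\xi\rangle\ge-\|\xi\|\operatorname{dist}(sp,\mathcal Y)\ge-\frac{\delta^2}{128N}.$$

The first equality in (2.4) is purely algebraic, so it applies across the two problems. It shows that $\|z^k-\hat z^k\|^2$ grows by at most $\delta^2/(32N)$ per step. Hence $\|z^k-\hat z^k\|\le\delta/4$ for $k\le N+h$.

Identify the plane with $\mathbb C$, suitably oriented. Each step multiplies $\hat z^k-z^*$ by $1-\gamma_k(1-\exp(2i\theta))/2$. This number has modulus at least $\cos\theta$, and it equals $\cos\theta\exp(i\theta)$ when $\gamma_k=1$. The last $h$ steps make a half turn, so

$$\|\hat z^{N+h}-\hat z^N\|\ge\delta\cos^N\theta\ge0.9\delta,\qquad\|z^{N+h}-z^N\|\ge0.4\delta.$$

Since $I-D$ is nonexpansive, each of these $h$ steps has length at most $\|D(z^N)\|$. Therefore $\|D(z^N)\|\ge0.4\delta/h$. □

### 4.4 The Optimal Orders

**Theorem 2** *Fix $\sigma\in[0,2)$ and a nonempty closed convex set $\mathcal Y$. The following hold for $N\ge2$ and $\|B\|\le\sigma$.*

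(a) *With constants depending only on $\sigma$,*

$$\sup_B\mathcal R_N(B,\mathcal Y)\asymp\frac1N+\frac{\Omega_0(N)}{\sqrt N}.$$

(b) *If there is a hidden segment, then $\mathcal R_N(B,\mathcal Y)\asymp N^{-1/2}$.*

(c) *If $B$ is injective, or if $\mathcal Y$ is a polyhedron with no hidden segment, then $\mathcal R_N(B,\mathcal Y)\asymp N^{-1}$.*

*In (b) and (c) the constants may depend on $\sigma$, $B$ and $\mathcal Y$. Algorithm 1 with a suitable $\Lambda$ attains each order.*

*Proof* Theorem 1 with $\kappa=0$ gives the upper bounds in (a) and (b). Theorem 1 and Lemma 3 give the upper bound in (c). The lower bounds follow from Propositions 1–3. Proposition 1 also covers bounded $N$ and the case $\Omega_0(N)\le4/N$. □

Combining (a) with Lemma 3(iii) shows that the threshold among $\ell_p$ balls is $p=3$.

**Corollary 1** *For the unit $\ell_p$ ball in a fixed dimension $n_2\ge2$,*

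$$\sup_B\mathcal R_N(B,\mathcal Y)\asymp\begin{cases}N^{-1},&1<p\le3,\\ N^{-(p+1)/(2p-2)},&3<p<\infty.\end{cases}$$

The same arguments determine the rate of the classical method.

**Corollary 2** *Fix $\mathcal Y$ and consider the Douglas–Rachford iteration*

$$y^k=\operatorname{prox}_g(z^k),\qquad z^{k+1}=z^k-y^k+P_{\mathcal Y}(2y^k-z^k).$$

*The supremum of $\|z^{N+1}-z^N\|$, over finite convex $g$ and starts within distance $1$ of a fixed point, lies between two absolute multiples of $N^{-1}+\Omega_0(N)N^{-1/2}$. For the Euclidean unit ball it has order $1/N$.*

*Proof* Take $\sigma=0$, $f=0$, $\mathcal X=\mathbb R$ and $b=0$. Then Algorithm 1 reduces to this iteration, so Theorem 1 gives the upper bound. The instance of Proposition 3 applies unchanged. It remains to obtain order $1/N$ in the $y$-block alone.

Put $\epsilon=1/(N+1)$. If $\mathcal Y=\mathbb R^{n_2}$, take $g=\epsilon\|\cdot\|$ and $\|z^1\|=1$. Otherwise translate so that $0$ is a boundary point with unit normal $\nu$, and take $g=\operatorname{dist}(\cdot,[-\epsilon\nu,0])$ and $z^1=-\nu$. In both cases $0$ is a fixed point, and each of the first $N$ steps has length $\epsilon$.

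For the Euclidean unit ball, $\|y-y'\|^2\le2\langle\nu,y-y'\rangle$ gives $\Omega_0(N)\le2/N$. □

**Remark 2** Theorem 1 fails if $\partial g$ is replaced by a general maximal monotone operator. Take $\mathcal Y=\{0\}\subset\mathbb C$, so that $\Omega_0=0$, together with any $B$, $A=0$, $b=0$, $f=0$ and $\mathcal X=\mathbb R$. Let the resolvent be multiplication by $\chi=(1-\exp(2i\theta))/2$, which is firmly nonexpansive. Then $D=(0,\chi z_2,0)$. From $|z_2^1|=1$, every rule has residual at least $\sin\theta\cos^N\theta$. This has order $N^{-1/2}$ for $\theta=N^{-1/2}$.

## 5 Conclusion

Extrapolating only the quadratic block and the multiplier can improve the worst-case residual of the CDRSM from $N^{-1/2}$ to $N^{-1}$, and no further. For polyhedral $\mathcal Y$, the improvement is possible exactly when no boundary segment is parallel to $\ker B$. For general $\mathcal Y$, the modulus $\Omega_0$ gives the best order in the worst case over $B$.

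The intermediate exponents were obtained with $B=0$. The exact order for a curved set and a prescribed nonzero, noninjective $B$ remains open in general. We have not optimized the constants or $\Lambda_0$, and the practical performance of Algorithm 1 remains to be tested.
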